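# From a Population to Its Square Root: The Memory Needed to Match the First Hitting Time of Population-Based Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A population can turn an exponential first hitting time into a polynomial one. This paper asks how much memory an arbitrary black-box algorithm needs to obtain the same benefit. We consider evolutionary algorithms (EAs) on $n$-bit strings that use no recombination and sample each population, with replacement, from the $\mu$ best current candidates. The $(\mu,\lambda)$ EA is an example. When the population size, the run length and the integer fitness values are polynomially bounded, and $\mu$ is at least a large multiple of $\log^2 n$, the answer is about $\sqrt\mu$ individuals. For every fitness function and mutation operator, a run can be reproduced, with high probability and polynomial slowdown, in $O(n\sqrt{\mu\log n})$ bits. Conversely, for one-bit and standard bit mutation, with a suitable number of offspring and a fixed starting point, the EA solves a certain family of functions in polynomial time with high probability, while every black-box algorithm with $o(n\sqrt\mu/\log n)$ bits needs exponential time. For any monotone ranking selection with population size $N$, the memory of $N^{2/3}$ individuals suffices, up to logarithmic factors.**

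***Index Terms*—Black-box complexity, evolutionary algorithms, first hitting time, genetic drift, memory, population.**

## I. Introduction

A population is the most visible difference between an evolutionary algorithm (EA) and a local search method. He and Yao [1] asked what it contributes to time complexity. Keeping the mutation operator fixed and leaving out recombination, they found problems on which an $(N+N)$ EA has a polynomial first hitting time and a $(1+1)$ EA an exponential one. Further separations between population sizes appear in [2]–[4]. Each compares an EA with a particular smaller EA, so some other small algorithm might still do just as well.

The memory-restricted black-box model [5] allows a comparison with all small algorithms at once. Such algorithms can be surprisingly strong [6]. Storch [7] nevertheless separated two stored points from one by an exponential gap. Brandenberger, Doron-Arad and Mossel [8] showed that parity learning with XOR recombination needs a pool of nearly $n$ candidates and $\Omega(n^2)$ bits. These results concern particular problems. We know of no earlier theorem that matches a standard EA on *all* problems with polynomial slowdown and far less memory than its parent population occupies.

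This paper studies three questions.

1. Can an algorithm with much less memory match a population-based EA on every problem?
2. How much memory does it need in the worst case?
3. Is such a saving possible for every monotone ranking selection?

We consider EAs without recombination that select by sampling with replacement, on functions with polynomially bounded integer values. Up to logarithmic factors, the answers are as follows. For truncation selection with $\mu$ parents, the memory of $\sqrt\mu$ individuals always suffices (Theorem 1) and is sometimes necessary (Theorem 2). For every monotone ranking selection, that of $N^{2/3}$ individuals suffices (Theorem 1).

The square root has a simple source. Neutral drift leaves about $\mu/s$ ancestors $s$ generations back. Selection can oppose drift, but it acts through one threshold per generation, and we prove that $s$ thresholds can rescue only about $s$ further lineages. A run can be regenerated from these ancestors and thresholds, and $\mu/s+s$ is smallest at $s=\sqrt\mu$. For the converse, we build a fitness function on which the threshold keeps about $\sqrt\mu$ lineages alive and carries messages between them.

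Several ingredients come from earlier work. The neutral ancestor count belongs to coalescent theory [9]. Jacob, Murray and Rubenthaler [10] used coalescence to store the history of a particle filter, assuming bounded weights and keeping all current particles. Regenerating individuals from random seeds appears in [11], [12], and describing a sample by its index in rejection sampling appears in [13]. Computations have been embedded in local search landscapes [14] and in infinite mating populations [15]. Our lower bound uses long paths [16], Cook's pyramid [17], and the reduction from random functions to pebbling [18], [19]. The new ingredients are the ancestor bound under selection and the use of the threshold to sustain and connect lineages.

Section II gives the models and three lemmas, Section III proves the main results, and Section IV lists what remains open.

## II. Evolutionary Algorithms, Memory, and First Hitting Time

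We maximize a function $f:\{0,1\}^n\to\{0,\dots,2^b-1\}$. Logarithms are to base 2.

### A. Evolutionary Algorithms

The population $X_0$ consists of $N\ge2$ independent samples from a fixed distribution, which may be a single point. Generation $t$ proceeds as follows.

**Mutation:** Each individual of $X_t$ independently produces one offspring, through any Markov kernel that does not depend on $f$. As in [1], *Mutation I* flips one uniformly chosen bit. *Mutation II* flips each bit independently, here with probability $1/n$.

**Ranking:** *Pool* $t$ consists of the offspring (comma version), or of $X_t$ and the offspring (plus version). Its members are ranked by decreasing fitness, with ties broken uniformly at random.

**Selection:** $X_{t+1}$ consists of $N$ independent draws from the pool. Each draw takes rank $i$ with a fixed probability $p_i$.

*Truncation Selection* has $p_i=1/\mu$ for $i\le\mu$, where $\mu\le N$. Its comma version is the $(\mu,\lambda)$ EA with $\lambda=N$.

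*Ranking Selection* allows any $p_1\ge p_2\ge\cdots$. It includes linear ranking, and tournaments whose ties are settled by the ranking.

An EA *with retention* puts the best pool member into $X_{t+1}$ and draws the other $N-1$. The plus version of Ranking Selection with retention includes Selection III of [1], if its survival probabilities are used for independent draws.

### B. Memory and First Hitting Time of a Black-Box Algorithm

*Definition 1:* An *$S$-bit algorithm* has a state in $\{0,1\}^S$ and a read-only random tape that is independent of $f$. In each step it chooses a string, obtains its fitness, and updates its state. The choice may depend arbitrarily on the state, the tape and the step number. The update may also depend on the fitness obtained. The *first hitting time* is the number of steps until an optimum is evaluated.

Only evaluations are counted, and no operator is forbidden. For $b=O(n)$, the $O(n)$-bit algorithms include $(1+1)$ EAs and simulated annealing with any schedule and restarts.

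*Definition 2:* An algorithm *simulates* $T$ generations of an EA with error $\varepsilon$ if it works in phases and, for every $f$, can be coupled with the EA so that the following holds with probability at least $1-\varepsilon$: for all $t<T$, it evaluates every member of pool $t$ in phase $t$.

A simulator therefore hits an optimum by phase $t$ with at least the probability that the EA does so by generation $t$, less $\varepsilon$.

For these hitting probabilities, the tape can be removed by Newman's argument [20]. There are $2^{b2^n}$ functions. By Hoeffding's inequality and a union bound, some fixed list of $O((b2^n+\log T)/\varepsilon^2)$ tapes preserves all the probabilities to within $\varepsilon$. A random index into this list takes $O(n+b+\log(T/\varepsilon))$ bits.

### C. Preliminary Lemmas

The first lemma says that a Poisson branching process is unlikely to keep many lineages alive while staying small. It assumes nothing about the reproduction rates.

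*Lemma 1:* Grow a forest of depth $s\ge1$ from finitely many given roots at depth 0. Every node has a type. Independently for different nodes, the children of a node of type $x$ at depth $u<s$ form a Poisson point process of types with finite intensity $\Lambda_u(x,\cdot)$. Let $A$ be the number of roots with a descendant at depth $s$, and $V$ the number of nodes of depth less than $s$. Then, for all $k,\nu\ge0$,
$$\mathbb P(A\ge k,\ V\le s\nu)\le 2^{-k+3\nu/s}.\tag{1}$$

*Proof:* Let $\rho=2/s^2$. Paint each node of depth less than $s$ independently with probability $1-e^{-\rho}$. For a node of type $x$ at depth $u$, let $\alpha_u(x)$ be the probability that its subtree contains paint. Let $\gamma_u(x)$ be the probability that its subtree contains no paint and reaches depth $s$. We show by downward induction that
$$\alpha_u(x)\ge\Big(\frac{s-u}{s}\Big)^2\gamma_u(x).\tag{2}$$

This is trivial for $u=s$. For $u<s$, put
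$$y=\rho+\int\alpha_{u+1}\,d\Lambda_u(x,\cdot),\qquad z=\int\gamma_{u+1}\,d\Lambda_u(x,\cdot).$$
The children of the two kinds are independent Poisson in number, with means $y-\rho$ and $z$. Hence $\alpha_u(x)=1-e^{-y}$ and $\gamma_u(x)=e^{-y}(1-e^{-z})$. We may assume $z>0$.

With $c=(s-u-1)/s$, the induction hypothesis gives $y\ge\rho+c^2z$. Also $e^y-1\ge y$ and $(1-e^{-z})^{-1}=\frac12+\frac12\coth\frac z2\ge\frac12+\frac1z$. Therefore
$$\frac{\alpha_u(x)}{\gamma_u(x)}=\frac{e^y-1}{1-e^{-z}}\ge c^2+\frac\rho2+\frac\rho z+\frac{c^2z}{2}\ge\Big(c+\sqrt{\rho/2}\Big)^2,$$
which is (2).

The tree of one root contributes the factor $1-\alpha_0+\gamma_0\le1$ to $\mathbb E[2^A\mathbf 1\{\text{no paint}\}]$. The trees are independent, so $\mathbb E[2^Ae^{-\rho V}]\le1$. Markov's inequality and $e^2<2^3$ give (1). □

Call $(W_t)$ a *fair sum* if, given the past, $W_{t+1}$ is a sum of independent $[0,2]$-valued variables with total mean $W_t$.

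*Lemma 2:* For a fair sum with given $W_0$, possibly stopped at a stopping time, and for $a>0$ and $D\ge1$,
$$\mathbb P\Big(\max_{t\le D}|W_t-W_0|>a\Big)\le2\exp\Big(-\frac{a^2}{8D(W_0+a)}\Big).$$

*Proof:* For $Y\in[0,2]$ and $|\theta|\le1/2$ we have $e^{\theta Y}\le1+\theta Y+2\theta^2Y$. Hence $\exp(\theta(W_t-W_0)-2\theta^2(W_0+a)t)$ is a supermartingale until the first deviation exceeding $a$. Apply optional stopping with $\theta=\pm a/(4D(W_0+a))$. □

The *pyramid* of width $K$ has nodes $(h,i)$ for $0\le h<K$ and $1\le i\le K-h$. Nodes with $h=0$ are *sources*. For $h\ge1$, the predecessors of $(h,i)$ are $(h-1,i)$ and $(h-1,i+1)$. The *apex* is $(K-1,1)$.

*Lemma 3 (Cook [17]):* Let $Z_0=\emptyset,Z_1,\dots,Z_m$ be sets of nodes, with the apex in $Z_m$. Suppose that each $Z_\tau\setminus Z_{\tau-1}$ has at most one node, whose predecessors lie in $Z_{\tau-1}$. Then $|Z_\tau|\ge K$ for some $\tau$.

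*Proof:* Take the first $\tau$ for which $Z_\tau$ meets every path from a source to the apex. Some such path $\pi$ avoids $Z_{\tau-1}$. The new node is then the only node of $Z_\tau$ on $\pi$, and it must be the source of $\pi$.

At each of the other $K-1$ nodes of $\pi$, go to the predecessor off $\pi$ and keep descending in that same direction. These branches are disjoint from $\pi$ and from one another. Each forms a source-to-apex path with the upper part of $\pi$, so each contains a node of $Z_\tau$. □

## III. From a Population to Its Square Root

### A. Impact of Genetic Drift on the Memory of a Population

*Theorem 1:* Consider any EA of Section II-A, comma or plus, with or without retention. Let $T\ge1$, $0<\varepsilon\le1/2$, $L=\log(NT/\varepsilon)$ and $\beta=b+L$. Then $T$ generations can be simulated with error $\varepsilon$ within the following bounds, whose constants are absolute.

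1. For Truncation Selection with $\mu\ge\beta$: $O\big((n+\beta)\sqrt{\mu\beta}\big)$ bits, and $O(N\sqrt{\mu\beta})$ evaluations per generation.
2. For Ranking Selection with $N\ge\beta$: $O\big((n+\beta)N^{2/3}\beta^{1/3}L\big)$ bits, and $(NT/\varepsilon)^{O(1)}$ evaluations.

*Proof—Part (1):* Let $\ell=\lceil C_0L\rceil$ and $\eta=2^{-\ell}$. The exceptional events below, called *failures*, have probability $O(N^2\eta)$ per generation. For a large constant $C_0$, their total probability is at most $\varepsilon$. We treat retention at the end.

*Step 1: A short summary of a generation.* A *brood* is the part of a pool that comes from one individual of $X_t$: its offspring and, in the plus version, the individual itself. Each brood of pool $t+1$ is a *child* of the member of pool $t$ that was drawn to start it, and of that member's brood.

Give each member an independent uniform $\ell$-bit label. Its *key* is the pair (fitness, label), ordered lexicographically. A repeated label within a pool is a failure. Otherwise the keys rank the pool with uniformly random tie-breaking.

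Let each member own a Poisson process of rate one on $[0,\infty)$. Every point carries independent random data for a potential child brood: the mutation, the labels, and the Poisson processes of the new members.

Let $\theta$ be the key of rank $\mu$. A member is *eligible* if its key is at least $\theta$. A brood is *active* if it has an eligible member, so a pool has at most $\nu=\mu$ active broods.

Superpose the processes of the eligible members. The owners of successive points are independent and uniform, so the first $N$ points produce the next pool with the correct law. Let $\xi$ be the least multiple of $\eta$ at or after the $N$th point. It is a failure if $\xi>1/\eta$, or if point $N+1$ also lies in $[0,\xi]$. These events have probabilities at most $N\eta$ and $\mu\eta$.

The *summary* of the generation is $(\theta,\xi)$. It takes $B=\Theta(\beta)$ bits and has the following property.

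> **(P)** Given a summary, whether a brood is active depends only on its own keys. The children of a member are the points of its own Poisson processes in a region of finite measure, determined by the summary and the member's key.

*Step 2: There are few ancestors.* Fix $s\ge1$. For $t\ge s$, let $A_t$ be the set of broods of pool $t-s$ that have an active descendant in pool $t$. We claim that, except with probability $\eta$, either a failure has occurred by generation $t$ or
$$|A_t|\le 3\nu/s+(s+1)B+\ell.\tag{3}$$

Condition on pool $t-s$, including its keys. The Poisson processes of its members have not yet been used. Fix *any* sequence $\sigma_0,\dots,\sigma_s$ of possible summaries and grow a forest from it. The roots are the broods of pool $t-s$ that are active under $\sigma_0$. The children of a node at depth $u$ are the broods prescribed by $\sigma_u$ that are active under $\sigma_{u+1}$.

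By (P) and Poisson thinning, Lemma 1 applies to this forest. Take $k$ equal to the right side of (3). The probability that the forest has $A\ge k$ and $V\le s\nu$ is at most $\eta2^{-(s+1)B}$. By a union bound, except with probability $\eta$, this happens for no sequence of summaries.

For the true summaries, the forest consists of active broods of the actual run. Hence $V\le s\nu$ and $A=|A_t|$, which proves the claim. A violation of (3) now also counts as a failure.

*Step 3: The simulator.* The member of pool $t$ with label $a$ reads its Poisson process, and the mutations and labels attached to its points, at tape address $(t,a)$. While the labels within each pool are distinct, these data are fresh and independent. The run therefore has the law described above, up to the first failure. Any child can be regenerated from its parent, the summary and the tape.

After phase $t\ge s$, the simulator stores $A_t$ and the summaries of generations $t-s,\dots,t$. A depth-first search from $A_t$ reaches every active brood of pool $t$, and hence every brood of pool $t+1$. Call this search a *scan*. It uses $O(sN)$ evaluations and a stack of $O(s)$ broods with child counters. During the first $s+1$ phases, scans start instead from the broods of pool 0, which are regenerated from the tape one at a time.

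Phase $t+1$ first finds $\theta$ by binary search, using each scan to count the keys above a trial value. It finds $\xi$ in the same way, counting Poisson points with the count capped at $N$. This takes $O(\beta)$ scans.

Every brood of $A_{t+1}$ is a child of a brood of $A_t$, so one more scan collects $A_{t+1}$. The first set $A_s$ is collected from pool 0. The simulator then discards $A_t$ and the oldest summary. It halts if it exceeds its budget, which can happen only after a failure.

*Step 4: The cost.* A brood takes $O(n+\beta)$ bits. Choose $s=\lceil\sqrt{\nu/B}\rceil$. By (3), the number of bits used is
$$O\big((n+\beta)(\nu/s+sB)\big)=O\big((n+\beta)(\sqrt{\nu B}+B)\big).\tag{4}$$
A phase takes $O(\beta sN)$ evaluations. Since $\nu=\mu\ge\beta$, both stated bounds follow.

With retention, use the first $N-1$ points and find the best member by one extra scan. The brood started by that member is treated as a new root and stored explicitly. After $s$ generations it becomes a candidate for $A_t$ like any other brood of its pool. This adds $O(s)$ stored broods and does not affect Step 2.

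*Part (2):* Call all broods active, so that $\nu=N$. It suffices to construct a summary with property (P) that can be computed by scans.

Replace each $p_i<\eta$ by zero, and round the others down to integer powers of $e^{-\eta}$. Call the results $\tilde p_i$. Their sum is at least $1-3N\eta$. Drawing in proportion to $\tilde p$ therefore changes the law of a generation by $O(N^2\eta)$ in total variation.

Let $\delta=(\beta/N)^{1/3}\le1$. Round each nonzero $\tilde p_i$ up to an integer power $q_i$ of $1/(1+\delta)$, and put $q_i=0$ otherwise. The sequence $q_i$ is nonincreasing and takes $O(\ell/\delta)$ values. Thus $O(\ell/\delta)$ threshold keys let every member find its $q_i$ from its own key.

We want rank $i$ to emit points at rate $\tilde p_i$, although it knows only $q_i$. Divide time into $G=\lceil16(N+\ell)/m\rceil$ slots of length $m=\delta^{-2}$. Give each member an independent Poisson process for every slot and every *trial* $j=1,2,\dots$. In a trial, rank $i$ uses its points in $[0,mq_i]$, rescaled to the slot.

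Let $Q$ be the law of a trial, and $P$ the desired law with rates $\tilde p_i$. If rank $i$ emits $k_i$ points, then, with $i$ ranging over the ranks with $q_i>0$,
$$R=\frac{dP}{dQ}=\prod_i\Big(\frac{\tilde p_i}{q_i}\Big)^{k_i}e^{m(q_i-\tilde p_i)},\qquad \mathbb E_PR=\exp\Big(m\sum_i\frac{(q_i-\tilde p_i)^2}{q_i}\Big)\le e.$$

Accept a trial with probability $\min(1,\eta R)$, using fresh tape. The accepted outcomes have measure $\min(Q,\eta P)$. This equals $\eta P$ outside the event $R>1/\eta$, which has $P$-probability at most $e\eta$. Hence the first accepted trial is within $e\eta$ of $P$ in total variation. Each trial is accepted with probability at least $\eta/2$, so the accepted index exceeds $2\ell/\eta$ with probability at most $\eta$. We count this as a failure.

Concatenate the accepted trials and take the first $N$ points, with a cutoff $\xi$ as before. Under $P$, the total rate lies in $[1/2,1]$. By a Poisson tail bound, the slots contain fewer than $N$ points with probability at most $\eta$. The cutoff includes an extra point with probability at most $\eta$. Thus each generation can be coupled with that of the EA, with error $O(N^2\eta)$.

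The summary consists of the threshold keys, the $G$ accepted indices and $\xi$. It satisfies (P), and its length is
$$B=O\big(\beta L/\delta+(N\delta^2+1)L\big)=O(N^{1/3}\beta^{2/3}L).$$

The thresholds and the cutoff are found by binary search. The ratio $R$ is determined by two integers: the sums of the exponents of $\tilde p_i$ and of $q_i$, weighted by $k_i$. One scan accumulates them, with an inner scan to find each member's rank. They take $O(\ell)$ bits unless a trial has more than $\eta^{-4}$ points, a failure covered by Markov's inequality. The number of scans is $(NT/\varepsilon)^{O(1)}$. Finally, (4) and $\beta\le N$ give the memory bound. □

### B. Problems Considered for the Lower Bound

We now construct functions on which the saving in Part (1) cannot be substantially improved. Let $K\ge4$ and $k=\lfloor n/7\rfloor$. Choose $r$ with $100K\le2^r<200K$, and put $M=\mu/2^r$.

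An instance is a table $H$ that assigns a $k$-bit word $H(v,x,y)$ to each node $v$ of the pyramid of width $K$ and each pair of $k$-bit words $x,y$. Define
$$w_{0,i}=H((0,i),0,0),\qquad w_{h,i}=H\big((h,i),w_{h-1,i},w_{h-1,i+1}\big).\tag{5}$$
Every optimum will contain the word $w^*$ of the apex. The population will compute $w^*$ using $K$ groups of about $M$ individuals each.

*1) From a Program to a Fitness Function:* A string consists of a clock, a list of *cells*, and zero padding. A cell occupies two positions. It holds 0 (written 10), holds 1 (written 01), or is empty (00).

A *program* is a list of steps $u=0,\dots,U-1$. Step $u$ names one cell to rewrite and has a *score* $g_u(z,v)\in\{0,1,2,3\}$. Here $v$ is the new bit and $z$ is the content of the other cells. Score 0 forbids the move.

The clock runs along distinct strings $\kappa_0,\dots,\kappa_{4U}$, two of which are neighbors only when they are consecutive. Such a path needs $O(\log U)$ positions [16]. Indeed, from one path we obtain another more than twice as long: take the path with suffix 00, then its last point with suffix 01, then its reverse with suffix 11.

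The *valid* strings and their *levels* are listed below. Level $6U$ is given by the first row with $u=U$.

| Level | Clock | Cells |
|---|---|---|
| $6u$ | $\kappa_{4u}$ | all full |
| $6u+1$ | $\kappa_{4u+1}$ | all full |
| $6u+2$ | $\kappa_{4u+1}$ | only the named cell empty |
| $6u+3$ | $\kappa_{4u+2}$ | only the named cell empty |
| $6u+4$ | $\kappa_{4u+3}$ | only the named cell empty |
| $6u+5$ | $\kappa_{4u+3}$ | all full, with $g_u(z,v)>0$ |

Changing a full cell from one value to the other takes two flips. The table therefore shows that valid neighbors lie on consecutive levels. Call a neighbor on the next level a *successor*. A string on level $6u+4$ has one successor for each $v$ of positive score. Every other valid string below level $6U$ has exactly one.

Let $f_H^0$ be zero on invalid strings and $4(j+1)$ on level $j$, with the score added on levels $6u+5$. A higher level is always fitter. Obtain $f_H$ by adding 1 on those strings of level $6U$ whose register `own`, defined next, holds $w^*$. These strings are the optima. The starting string $x^0$ has level 0 and holds 0 in every cell.

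*2) Cells and Steps:* The cells comprise:

- three $k$-bit registers `own`, `in` and `out`;
- an $r$-bit *tag*;
- *coins* $c_0,\dots,c_r$;
- a *flag* and $r+1$ scratch cells.

Individuals with tag 0 form a reserve, whose registers are irrelevant. There are three kinds of step.

- A *write step* gives score 1 to one value $v$, determined by $z$, and score 0 to the other.
- A *coin step* gives score 1 to both values.
- A *contest step* rewrites the flag. Flag 0 has score 3 for *keepers* and score 0 for all others. An individual is a keeper if $c_0=0$, unless it has tag 0 and $c_1=\cdots=c_r=0$. The score of flag 1 is a *bid* in $\{0,1,2\}$, determined by the tag and registers.

A *block* consists of coin steps for $c_0,\dots,c_r$, one contest step, and an update. The update changes the tag and at most one register cell, as a function of the flag, tag and registers. It uses write steps to put the new values in the scratch cells and then copy them into place. A block has $O(r)$ steps.

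*3) The Program:* We use two routines. Unlisted bids are 0, and an update leaves unlisted values unchanged.

**Refresh($i$)** is one block. Tag $i$ bids 1. Afterwards, unflagged individuals with tag $i$ take tag 0.

**Transfer($i,p$)** consists of two blocks and uses the spare tag $*=K+1$.

- In the first block, tag $i$ bids 1, and tag $i+1$ bids 2 if `own`$[p]=0$. A flagged individual takes tag $*$. It sets `in`$[p]$ to 1 if its tag was $i$, and to 0 otherwise.
- In the second block, tag $i$ bids 1, and tag $*$ bids 2 if `in`$[p]=1$. A flagged individual takes tag $i$. It sets `in`$[p]$ to 1 if its tag was $*$, and to 0 otherwise. Unflagged individuals with tag $i$ or $*$ take tag 0.

The program begins with a *set-up*. It tosses $c_1,\dots,c_r$ and writes the resulting number into the tag if it lies in $\{1,\dots,K\}$, and 0 otherwise. Then, for $h=0,\dots,K-1$, it carries out these instructions in order.

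1. If $h\ge1$: Transfer($i,p$), for each $i\le K-h$ and $p\le k$.
2. For each $p\le k$: a write step that sets `out`$[p]$ to bit $p$ of $H((h,\text{tag}),\texttt{own},\texttt{in})$, or to 0 if $(h,\text{tag})$ is not a node.
3. For each $p\le k$: a write step that sets `own`$[p]$ to `out`$[p]$.

Every single Transfer or write step in this list is followed by Refresh(1), …, Refresh($K$).

Thus $U=O(nK^3\log K)$. The encoding uses $6k+O(\log(nK))$ positions. It fits into $n$ positions if $n$ is large and $K\le2^{cn}$ for a small constant $c$.

### C. Impact of Memory on the First Hitting Time

*Theorem 2:* There are constants $C,c>0$ such that the following holds for all large $n$ and all integers $K\ge4$ and $\mu$ with
$$CK^2\log K\,\log(n\mu)\le\mu\le2^{cn}.\tag{6}$$

1. Take the EA with Mutation I, Truncation Selection and $N=2\mu n$, comma or plus, without retention, started from $x^0$. For every $H$, it hits an optimum of $f_H$ within $O(nK^3\log K)$ generations with probability at least $1-1/n$.
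2. For uniformly random $H$, any algorithm with at most $nK/30$ bits hits an optimum of $f_H$ within $2^{n/15}$ evaluations with probability at most $2^{-n/15}$.

*Proof:* Runs on $f_H$ and $f_H^0$ agree until an optimum of $f_H$ is evaluated. In both parts we may therefore study the run on $f_H^0$.

*Part (1):* Call the $\mu$ best pool members the *parents*. Initially we may regard them as $\mu$ copies of $x^0$. Suppose that all parents are on one level. Each of the $N$ offspring independently realizes any given pair (parent, successor) with probability
$$1/(\mu n)=2/N.\tag{7}$$
Successors are fitter than all other pool members. If there are at least $\mu$ of them, all the new parents are on the next level.

Call the generation from level $6u+4$ of a contest step a *contest*, and every other generation *neutral*. In a neutral generation, all parents have equally many successors, and all successors have equal fitness. By (7) and a Chernoff bound, fewer than $\mu$ offspring are successors with probability at most $e^{-\mu/4}$. Conditional on at least $\mu$, the new parents are $\mu$ independent samples, each a uniform successor of a uniform parent. At a total cost of $6Ue^{-\mu/4}$ in probability, we take every neutral generation to be this exact resampling.

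A *group* is formed by the individuals that receive a given nonzero tag in the set-up, or by the flagged survivors of a contest. Afterwards it consists of their descendants, apart from those that leave by being flagged. It ends when its members take tag 0.

A contest is *good* if all offspring of score 3 survive, between $0.97M$ and $1.01M$ places remain, and flagged offspring of the highest-bidding group fill all these places. As long as all contests are good, the following hold at the start of each block:

- there are at most $K+1$ groups, with distinct tags;
- the members of each group have identical registers;
- exactly one group will make the highest bid.

We follow four kinds of fair sum, stopping them after the first contest that is not good. They are fair in neutral generations because of exact resampling, and in contests because of (7).

**(a)** For each $i\le K$, during the set-up: the sum over all parents of the probability of receiving tag $i$, given the coins tossed so far. It starts at $M$ and ends at the size of group $i$.

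**(b)** For each group, during its life: its size. From the toss of $c_0$ until the contest, use instead twice the number of members with $c_0=0$. The value produced by the contest is the number of the group's offspring of score 3.

**(c)** For each block: the sum over all parents of twice the probability of becoming a keeper, given the coins tossed so far in the block. It starts at $\mu-2^{-r}R_0$, where $R_0$ is the size of the reserve. It ends at the total number of offspring of score 3.

**(d)** For each block: twice the size of the highest-bidding group. It ends at the number of flagged offspring of that group.

The Refresh routines end every group within $O(Kr)$ generations. A sum of kind (b) therefore lasts $O(Kr)$ generations and, if no earlier sum has moved by more than $M/100$, starts at $O(M)$. The other sums start at $O(\mu)$ and last $O(r)$ generations. In all cases, Lemma 2 applies with $a=M/100$ and $D(W_0+a)=O(\mu r)$. A given sum is the first to move by more than $M/100$ with probability at most
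$$2\exp\Big(-\Omega\Big(\frac{M^2}{\mu r}\Big)\Big)=2\exp\Big(-\Omega\Big(\frac{\mu}{K^2\log K}\Big)\Big)\le(n\mu)^{-5},$$
by (6) with $C$ large. There are $O(U)=O(n\mu^{3/2})$ sums, and also $e^{-\mu/4}\le(n\mu)^{-5}$. So, with probability at least $1-1/n$, the resampling description is correct and no sum moves by more than $M/100$.

On this event all contests are good, by induction. Suppose that the earlier ones were. By (a) and (b), each group has size between $0.96M$ and $1.02M$ at the start of the block. Hence $R_0\ge\mu-1.02(K+1)M\ge0.98\mu$. By (c), the offspring of score 3 leave between $0.97M$ and $1.01M$ places. By (d), the highest bidder has at least $1.91M$ flagged offspring. They are next in the ranking and fill all these places.

It remains to check the computation. Refresh($i$) replaces group $i$ by a group with the same registers. For Transfer($i,p$), let $x$ be the bit `own`$[p]$ of group $i+1$.

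- If $x=1$, group $i$ wins the first contest. Its copy $*$ has `in`$[p]=1$ and wins the second.
- If $x=0$, group $i+1$ wins the first contest. Its copy $*$ has `in`$[p]=0$, so group $i$ wins the second.

In both cases, the new group $i$ has the registers of the old one, except that `in`$[p]=x$. By induction on $h$, after the instructions for $h$, each group $i\le K-h$ holds $w_{h,i}$ in `own`. Thus group 1 reaches level $6U$ holding $w^*$.

*Part (2):* Fix the tape, so that the algorithm is deterministic. Let $S$ be its memory and $q=\lfloor2^{n/15}\rfloor$. For large $n$, we have $S\le kK/4$ and $q\le2^{k/2}/4$.

An evaluation of $f_H^0$ uses at most one entry $H(v,x,y)$, whose arguments can be read from the string. If $v$ is not a source, say that the evaluation *tests* $x$ and $y$ against the words of the two predecessors of $v$. Say that it *computes* $v$ if the arguments are those in (5). An evaluation on level $6U$ tests `own` against $w^*$. A test *succeeds* if the two words are equal.

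Start the algorithm in an arbitrary state $\sigma$ after step $\tau$, and run it to step $q$. Let $Z(\tau,\sigma)$ be the set of nodes that are successfully tested in this run without having been computed earlier in it. We claim that, for fixed $\tau$ and $\sigma$ and every integer $m\ge1$,
$$\mathbb P\big(|Z(\tau,\sigma)|\ge m\big)\le2^{-km/2}.\tag{8}$$

To see this, draw independent uniform words $w_v$ and an independent uniform table $H'$. Obtain $H$ from $H'$ by overwriting the entries in (5) with these words. Then $H$ is uniform. Consider an observer who knows $H'$, sees the result of every test, and is told $w_v$ whenever $v$ is computed. This information determines the run.

Given the observer's knowledge, a word that has been neither computed nor successfully tested is uniform on the values not excluded by failed tests. There are at most $2q$ tests. A test of such a word thus succeeds with conditional probability at most $1/(2^k-2q)$. Each node of $Z(\tau,\sigma)$ requires a separate success of this kind. The probability in (8) is therefore at most $(2q/(2^k-2q))^m\le2^{-km/2}$.

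Now let $Z_\tau=Z(\tau,\sigma_\tau)$, where $\sigma_\tau$ is the actual state after step $\tau$. The initial state does not depend on $H$. By (8) and a union bound over times and states, we have $Z_0=\emptyset$ and $|Z_\tau|<K$ for all $\tau<q$, except with probability
$$2^{-k/2}+q\,2^S2^{-kK/2}\le2^{1-k/2}\le2^{-n/15}.$$

A node of $Z_\tau\setminus Z_{\tau-1}$ must be the node computed in step $\tau$. That step successfully tests its predecessors, so they lie in $Z_{\tau-1}$. If an optimum is evaluated in a step $\tau^*\le q$, then the apex lies in $Z_{\tau^*-1}$. By Lemma 3, this can happen only in the exceptional event. □

The separation carries over to standard bit mutation.

*Corollary 1:* Fix $a\ge1$ and let $d=\lceil3a\rceil+5$ and $n'=\lfloor n/d\rfloor$. Assume that $n$ is large, $K\ge4$, $\mu\le n^a$, and (6) holds. Then, for some $N=O(\mu n^d)$ and some family of functions on $\{0,1\}^n$:

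1. Part (1) of Theorem 2 holds for Mutation II, with probability $1-O(1/n)$.
2. Part (2) holds with $n'$ in place of $n$.

*Proof:* Build $f_H$ on $n'$ positions, repeat every position $d$ times, and pad with zeros. Give fitness 0 to strings not of this form. One evaluation of the new function needs at most one evaluation of $f_H$, which proves the second claim.

Mutation II produces a given successor with probability $\pi=n^{-d}(1-1/n)^{n-d}$. Take $N=\lceil2\mu/\pi\rceil$. The probability that some mutation in the run flips two complete sets of $d$ repeated positions is at most $6UNn^{2-2d}=O(n^{-2})$. Otherwise, successors are again fitter than all other pool members.

Discard each successor offspring independently with probability $1-2\mu/(N\pi)\le\pi/(2\mu)$. Each pair (parent, successor) is then realized with probability exactly $2/N$, as in (7). The probability that anything is discarded during the run is $O(U\pi)=O(n^{-2})$. The proof of Part (1) uses no other property of mutation. □

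### D. The Square-Root Law

*Corollary 2:* For each $a\ge1$ there are $C_a,c_a>0$ such that the following holds for large $n$ and $C_a\log^2n\le\mu\le n^a$.

1. Let $N$, $T$, $1/\varepsilon$ and the fitness values be polynomially bounded in $n$. Then $T$ generations of any EA with Truncation Selection can be simulated with error $\varepsilon$ in $O(n\sqrt{\mu\log n})$ bits. The number of evaluations grows by a factor $O(\sqrt{\mu\log n})$.
2. For each of Mutations I and II, there are a polynomially bounded $N$ and a family of functions with polynomially bounded values that such an EA, started from a fixed string, solves in polynomial time with probability $1-O(1/n)$. On a random member of the family, every algorithm with at most $c_an\sqrt\mu/\log n$ bits has first hitting time $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.

*Proof:* For Part (1), apply Theorem 1 with $\beta=O(\log n)$. For Part (2), apply Theorem 2 and Corollary 1 with $K=\lfloor c'\sqrt\mu/\log n\rfloor$. Condition (6) holds if $c'$ is small in terms of $a$, and $K\ge4$ if $C_a$ is large. □

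*Discussion:* The two memory bounds differ by a factor $O(\log^{3/2}n)$. Across this gap, the worst-case cost of matching the EA changes from polynomial to exponential.

Theorem 2 is also informative for small $\mu$. Given any constant $\alpha$, take a constant $K\ge\max(4,30\alpha)$. An EA with $\Theta(\log n)$ parents is then exponentially faster than every algorithm with $\alpha n$ bits. No choice of mutation, acceptance rule, schedule or restarts lets a single individual close this gap.

## IV. Conclusion

For EAs with mutation and truncation selection by sampling with replacement, we have determined the worst-case memory needed to obtain the benefit of the population. In the polynomial range, it is that of $\sqrt\mu$ individuals, up to logarithmic factors. The rest of the population can be recomputed on every fitness function. On suitable functions, no black-box algorithm can give up substantially more without taking exponential time.

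The hard functions are artificial. They use a fixed starting point and a prescribed number of offspring, and the EA solves them with high probability rather than in polynomial expected time. For general Ranking Selection, the worst-case exponent lies between $1/2$ and $2/3$ when $N$ is a polynomial in $n$ of growing degree, and we have not determined it. The simulation does not cover recombination, or survivor selection without replacement as in the classical $(\mu+\lambda)$ EA. Whether those populations admit a similar compression remains open here.
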